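# Gradient descent in matrix factorization: How many eigenvectors can be learned one at a time?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) from a large random initialization learns the top eigenvectors of a $d\times d$ matrix incrementally. We ask how large the rank $r$ can be before it stops doing so. For regularly spaced leading eigenvalues and a constant step size, there are two thresholds. The plateaus disappear at $r\asymp\log d$. The order of learning survives until $r\asymp\log^2d$, where it passes through an explicit Gaussian crossover and becomes locally uniformly random. Up to a factor $\log\log d$, the second threshold also separates learning individual eigenvectors from learning mixtures of them. The proof treats the boundary between learned and unlearned directions as a stable traveling front.

## 1 Introduction

Many low-rank problems are solved by running GD on a factorization. The basic case is to minimize $\|\Sigma-XX^\top\|_F^2$ over $X\in\mathbb R^{d\times r}$, where $\Sigma$ is positive semi-definite. The iteration is

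$$X_{t+1}=X_t+\eta(\Sigma-X_tX_t^\top)X_t,\qquad X_0=\varpi N_0,\tag{1}$$

where $N_0$ has independent $\mathcal N(0,1/d)$ entries. Its best-known feature is incremental learning: eigenvectors are fitted in decreasing order of eigenvalue, and the error curve is a staircase. Most proofs take $\varpi$ very small. Chen, Chen, Elmasri and Sun (2024) showed that incremental learning also occurs under a *large* initialization, where $\varpi$ is a constant.

Shrinking $\varpi$ will separate any given number of distinct eigenvalues. When $\varpi$ is constant, only the dimension separates them, so their number should be limited. Chen et al. (2024, Appendix E.2) report a symptom of this. Their error curves become smoother as $r$ grows, and they suggest that neighboring eigenvectors become hard to tell apart. This leads to our question:

> From a large initialization, how many eigenvectors can GD learn one at a time, and what happens beyond that number?

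### 1.1 Our contribution

**Theorem 1 (Informal).** *Let $r\to\infty$ with $r=d^{o(1)}$. Suppose the top $r$ eigenvalues are regularly spaced in a fixed interval, separated from the rest of the spectrum. Fix $\eta$ and $\varpi$. For all but the last $\varepsilon r$ signals:*

1. *GD has long plateaus if $r\ll\log d$, and none if $r\gtrsim\log d$.*
2. *Neighboring signals are learned in the correct order if $r\ll\log^2d$, and in a uniformly random order if $r\gg\log^2d$. An explicit Gaussian law interpolates between these cases.*
3. *The direction being learned is a single eigenvector if $r\log r\ll\log^2d$, and a mixture of unboundedly many if $r\gg\log^2d$.*

Thus a smooth error curve does not mean that GD confuses the eigenvectors. Between the two thresholds, many signals rise at once, yet GD keeps them apart.

The threshold $\log^2d$ comes from a local limit law. Near the signal being learned, a block of $X_tX_t^\top$ is a linear diagonal plus a matrix from the Gaussian orthogonal ensemble (GOE).

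We allow $\eta\lambda_1\le1/3$ and $\eta\varpi^2\le1/3$. For these spectra, the main theorem of Chen et al. (2024) requires $\eta=O(r^{-2})$ and does not bound the transition times between signals.

### 1.2 Related work

Under an initialization aligned with the target, the modes decouple exactly (Saxe et al., 2014). For small unaligned initializations, incremental learning is established by Li et al. (2021) and Jin et al. (2023). Min and Vidal (2025) use the Riccati solution of gradient flow to give a sufficient condition for plateaus. It compares relative eigengaps with the logarithm of the initial scale. The first half of our Property 1 is its counterpart for GD with a large initialization.

The closest work at growing rank is by Ben Arous et al. (2025). They treat power-law spectra of rank $d^\beta$, for gradient flow and for online SGD on the Stiefel manifold with vanishing steps. They determine learning times to first order and show that many sharp transitions add up to a smooth risk curve. Martin et al. (2026) describe how saddle-to-saddle dynamics becomes continuous in high-dimensional linear networks. First-order times cannot decide the order of neighbors whose times have ratio tending to one. To our knowledge, the threshold $\log^2d$, the crossover and the local law are new even for gradient flow.

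We borrow two ideas. Exponential weights that move with a front go back to Sattinger (1976). A diagonal matrix plus a small GOE matrix is the model of Rosenzweig and Porter (1960), and our Lemma 12 is an elementary relative of the estimates of Aizenman et al. (2017) for that model.

### 1.3 Paper overview

Section 2 treats one signal and explains the two scales. Section 3 states the results, Section 4 sets up and outlines the proof, and Section 5 lists limitations. The Appendix contains the full proofs.

## 2 A warm-up

### 2.1 Setting

By rotational invariance, take $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with nonincreasing entries. Write $L=\log d$ and $x_k=(k-1)/(r-1)$.

**Assumption 2.** As $d\to\infty$, we have $r\to\infty$ and $\log r=o(L)$. The data $\ell,b,\eta,\varpi$ below are fixed.

- (a) For $k\le r$, $\lambda_k=\ell(x_k)$, where $\ell\in C^1[0,1]$ and $\ell'<0$.
- (b) For $i>r$, $0\le\lambda_i\le b<\ell(1)$. For every $\delta>0$, $\liminf_d d^{-1}\#\{i>r:\lambda_i\ge b-\delta\}>0$.
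- (c) $\eta\ell(0)\le1/3$ and $0<\eta\varpi^2\le1/3$.

This assumption is in force throughout. It covers targets of rank exactly $r$, for which $b=0$. It also covers the family of spectra in the experiments of Chen et al. (2024), for which $\ell(x)=1-x/2$ and $b=0.3$.

Replacing $(X,\Sigma)$ by $(\sqrt\eta X,\eta\Sigma)$, we take $\eta=1$ everywhere except in Section 3. The symbol $\|\cdot\|$ is the operator norm. Positive constants $c,C$ may depend on all fixed quantities, but not on $d$. "With high probability" means with probability tending to one.

### 2.2 Rank-one dynamics

Consider rank-one GD with one signal eigenvalue $\lambda$ and the tail eigenvalues $\lambda_i$, $i>r$. Its squared coordinates obey

$$w_{t+1}=(1+\lambda-g_t)^2w_t,\qquad v_{i,t+1}=(1+\lambda_i-g_t)^2v_{i,t},\tag{2}$$

where $v_t=\sum_iv_{i,t}$ and $g_t=w_t+v_t$. Start from $w_0=\nu\varpi^2/d$ and $v_{i,0}=\varpi^2/d$. Let $g_t^0$ be the value of $g_t$ when $\nu=0$, and put $T=T(\lambda,\nu)=\min\{t:w_t\ge\lambda/2\}$.

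**Lemma 3.** *The following hold for large $d$, uniformly in $\lambda\in[\ell(1),\ell(0)]$ and $\nu\in[1,r]$.*

- *(a) $g_t\le1/3$ and $0\le g_t-g_t^0\le w_t$.*
- *(b) For each $\delta>0$ there is $K$ such that, for $t\ge K$ and large $d$, $|g_t^0-b|\le\delta$ and $\sum_i(b-\lambda_i)v_{i,t}\le\delta v_t$.*
- *(c) $w_t\le Ce^{-c(T-t)}$ for $t\le T$, and $|\lambda-w_t|+v_t\le Ce^{-c(t-T)}$ for $t\ge T$. For $t\ge C$, $w_t<w_{t+1}<\lambda$. If $|t-T|\le K$, then $w_t$, $\lambda-w_t$ and $w_{t+1}-w_t$ are at least $c_K>0$.*
- *(d) $T=(1+o(1))L/(2\log(1+\lambda-b))$. If $\lambda'\le\lambda$ and $\nu'\le\nu$, then*
$$c(\lambda-\lambda')L-C\le T(\lambda',\nu')-T(\lambda,\nu)\le C\big[(\lambda-\lambda')L+\log(\nu/\nu')+1\big].$$
- *(e) $w_t$ is nondecreasing in $\lambda$ and $\nu$. If $t\le T+K$, then $c_K\le\partial\log w_t/\partial\log\nu\le1$ and $\partial_\lambda\log w_t\ge c_Kt$.*

Part (c) uses the rank-one signal-to-noise argument of Y. Chen et al. (2019).

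### 2.3 The growing rank case: A heuristic and an obstacle

Heuristically, signal $k$ grows from the part of its initial row that is orthogonal to the preceding rows. It should therefore follow (2) with $\nu\sim\chi^2_{r-k+1}$. Consecutive learning times are then about $L/r$ apart. Each transition lasts $\Theta(1)$ steps, and its time fluctuates by about $r^{-1/2}$. Comparing the spacing with these two scales gives $r\asymp L$ and $r\asymp L^2$.

The obstacle is that about $r/L$ signals interact nonlinearly at any moment, with vanishing gaps between them. Their interaction must be controlled for order $L$ steps, and the Riccati formula is unavailable at a constant step size.

## 3 Random initialization at growing rank

Let $U_t$ be the first $r$ rows of $X_t$, and let $W_t=U_tU_t^\top$ be the signal block of $X_tX_t^\top$. Its entry $(W_t)_{kk}$ is the $k$-th signal strength of Chen et al. (2024). The *learning time* $\tau_k$ is the first time at which the piecewise linear interpolation of $(W_t)_{kk}$ reaches $\lambda_k/2$.

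Put $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$ and $\mathrm{err}_t=\|\Lambda-W_t\|_F^2$. Let $\Lambda_{[k]}$ be the best rank-$k$ approximation of $\Lambda$. Define

$$\rho(x)=\log\big(1+\eta(\ell(x)-b)\big),\qquad \gamma(x)=\frac{\log d}{\sqrt r}\,\sqrt{1-x}\;\frac{|\rho'(x)|}{\rho(x)}.$$

Fix $\varepsilon\in(0,1)$ and an integer $m\ge1$, and put $k_*=\lfloor(1-\varepsilon)r\rfloor$.

**Theorem 4 (Plateaus).** *There are deterministic integers $T_k=(1+o(1))L/(2\rho(x_k))$ such that the following hold with high probability. For all $k\le k_*+m$, $|\tau_k-T_k|\le2$. Moreover:*

1. *If $r=o(L)$, then for all $k\le k_*$ we have $cL/r\le\tau_{k+1}-\tau_k\le CL/r$, and for all integers $t\in[\tau_k,\tau_{k+1}]$,*
$$\|W_t-\Lambda_{[k]}\|_F\le Ce^{-c\min(t-\tau_k,\ \tau_{k+1}-t)}+o(1).$$
2. *If $\liminf r/L>0$, then for all integers $t\in[\tau_1,\tau_{k_*}]$,*
$$cr/L\le\mathrm{err}_t-\mathrm{err}_{t+1}\le Cr/L,\qquad\min_j\|W_t-\Lambda_{[j]}\|\ge c.$$

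In the remaining theorems, $k=k(d)\le k_*$ is any deterministic sequence and $\mathcal I=\{k,\dots,k+m-1\}$. A GOE matrix is symmetric with independent centered Gaussian entries, of variance $2$ on the diagonal and $1$ above it.

**Theorem 5 (Local law).** *Suppose $r/L\to\infty$. There is an $m\times m$ GOE matrix $\mathcal G$, a function of $X_0$, with the following property. For every deterministic integer $t=T_k+O(1)$, there are deterministic $\mu_t$ and $\kappa_t\asymp1$ such that*

$$\frac{\sqrt{r-k+1}}{\kappa_t}\big((W_t)_{\mathcal I\mathcal I}-\mu_tI_m\big)=\mathcal G-\gamma(x_k)\,\mathrm{diag}(0,1,\dots,m-1)+o_{\mathbb P}\big(1+\gamma(x_k)\big).$$

The next theorem needs no condition on $r/L$. Let $\Phi$ be the standard normal distribution function.

**Theorem 6 (Order of learning).** *Let $\xi_0,\dots,\xi_{m-1}$ be independent standard normals. The law of the relative order of $(\tau_{k+i})_{0\le i<m}$ is within $o(1)$, in total variation, of that of $(i\gamma(x_k)+\sqrt2\,\xi_i)_{0\le i<m}$. In particular,*

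$$\mathbb P(\tau_{k+1}<\tau_k)=\Phi\big(-\gamma(x_k)/2\big)+o(1),$$

$$\frac1r\,\mathbb E\,\#\{j<r:\tau_{j+1}<\tau_j\}=\int_0^1\Phi\big(-\gamma(x)/2\big)\,dx+o(1).$$

The expected fraction of reversed neighbors therefore tends to $0$ if and only if $r/\log^2d\to0$. It tends to $1/2$ if and only if $r/\log^2d\to\infty$.

**Theorem 7 (Eigenvectors).** *Let $t=\lceil\tau_k\rceil$. Let $\psi_1,\dots,\psi_r$ be orthonormal eigenvectors of $W_t$, in decreasing order of eigenvalue.*

1. *If $r\log r=o(\log^2d)$, then $\langle\psi_k,e_k\rangle^2\to1$ in probability.*
2. *If $r/\log^2d\to\infty$, then $\max_j\langle\psi_j,e_k\rangle^2\to0$ in probability.*

## 4 Proof sketch

We compare GD with $r$ noninteracting copies of (2). This section defines the comparison and states the three intermediate results.

### 4.1 A decoupled reference

Put $n=\lceil(1-\varepsilon/4)r\rceil$ and $\nu_j=r-\min(j,n)+1$, so that $\nu_j\asymp r$. We use two choices of parameters $(\bar\lambda_j,\bar\nu_j)_{j\le r}$ and time horizon $t^*$.

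- The *standard reference* has $(\bar\lambda_j,\bar\nu_j)=(\lambda_j,\nu_j)$ and $t^*=T_{\lceil(1-\varepsilon/2)r\rceil}$.
- The *flattened reference*, used only when $r/L\to\infty$, replaces these parameters by $(\lambda_k,\nu_k)$ for $j\in\mathcal I$. It has $t^*=T_k+K$, with $K$ any fixed integer.

Here $w_{j,t}$, $v_{j,i,t}$, $g_{j,t}$ and $T_j$ refer to (2) with parameters $(\bar\lambda_j,\bar\nu_j)$. The $T_k$ in Section 3 are those of the standard reference. For both references, Lemma 3(d) gives

$$c(l-j)L/r-C\le T_l-T_j\le C(l-j)L/r+C\qquad(j\le l).\tag{3}$$

Hence, for any fixed $c'>0$ and all $t$,

$$\sum_je^{-c'|t-T_j|}\le C(1+r/L).\tag{4}$$

Write $\bar\Lambda=\mathrm{diag}(\bar\lambda_j)$, $\bar W_t=\mathrm{diag}(w_{j,t})$, $\bar U_t=\bar W_t^{1/2}$ and $\bar G_t=\mathrm{diag}(g_{j,t})$.

Let $\mathcal H=\bigoplus_{j\le r}\mathcal H_j$, where $\mathcal H_j=\mathbb R\oplus\mathbb R^{d-r}$ has one signal coordinate and $d-r$ tail coordinates. Let $A$ act on $\mathcal H_j$ as $I+\mathrm{diag}(\bar\lambda_j,\lambda_{r+1},\dots,\lambda_d)$. Let $\bar Z_t:\mathbb R^r\to\mathcal H$ have $j$-th column $(\sqrt{w_{j,t}},(\sqrt{v_{j,i,t}})_i)\in\mathcal H_j$. Then

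$$\bar Z_t^\top\bar Z_t=\bar G_t,\qquad\bar Z_{t+1}=A\bar Z_t-\bar Z_t\bar G_t.$$

When needed, $r\times r$ matrices are extended by zero on the tail coordinates.

A *perturbation* $\pi=(E,\Theta,(\mathcal E_t)_{t<t^*})$ consists of complex $r\times r$ matrices, with $\Theta$ diagonal. Starting from $Z_0=\bar Z_0+\bar U_0E$, define

$$Z_{t+1}=\tilde Z_te^{S_t},\quad\tilde Z_t=(A+\Theta)Z_t-Z_t(Z_t^\top Z_t+\mathcal E_t),\quad S_t=Z_t^\top\bar Z_t-\bar Z_t^\top Z_t.\tag{5}$$

For real $\pi$, the factor $e^{S_t}$ is a rotation. It removes the neutral directions created by the symmetry $X\mapsto XO$. Let $\Psi_t(\pi)$ be the signal block of $Z_tZ_t^\top$. We omit trailing components of $\pi$ that are zero.

### 4.2 The front is stable

For a small constant $\sigma>0$, define the diagonal weights

$$z_t=\mathrm{diag}(e^{\sigma(t-T_j)}),\qquad\omega_t=\min(z_t^2,z_t^{-1}).$$

Thus $\omega_t$ is concentrated on the signals being learned at time $t$. Define the norms

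$$|M|_t=\|\omega_t^{-1}M\omega_t^{-1}\|,\quad\|E\|_*=\max_{p=1,2}\|z_t^pEz_t^{-p}\|,\quad\|\Theta\|_\circ=L\|\Theta(I+z_{t^*}^2)\|.$$

The second does not depend on $t$. Put $\|\pi\|=\|E\|_*+\|\Theta\|_\circ+\max_t|\mathcal E_t|_t$.

**Proposition 8.** *For each sufficiently small $\sigma$ there are $c_1,C$ such that the following hold for large $d$, all $t\le t^*$, and $\|\pi\|,\|\pi'\|\le c_1$.*

- *(a) $|\Psi_t(\pi)-\bar W_t|_t+|Z_t^\top Z_t-\bar G_t|_t\le C\|\pi\|$.*
- *(b) $\Psi_t=\bar W_t+D_t+\mathcal R_t$, where $D_t$ is linear, $|D_t(\pi)|_t\le C\|\pi\|$, and*
$$|\mathcal R_t(\pi)-\mathcal R_t(\pi')|_t\le C(\|\pi\|+\|\pi'\|)\|\pi-\pi'\|.$$
- *(c) With $\Gamma_t=\sum_{s<t}(I+\bar\Lambda-\bar G_s)^{-1}$, we have $|D_t(0,\Theta)-D_t(\Gamma_t\Theta,0)|_t\le C\|\Theta\|_\circ/L$.*

**Lemma 9.** *Let $E$ be real.*

- *(a) $\Psi_t(E)$ is a function of $\Psi_0(E)$. This function commutes with conjugation by every orthogonal matrix that commutes with $\bar\Lambda$.*
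- *(b) For lower triangular $E$, $D_t(E)_{lj}=\kappa_{lj,t}(E+E^\top)_{lj}$, with deterministic $|\kappa_{lj,t}|\le C\omega_{l,t}\omega_{j,t}$. For the flattened reference and $l,j\in\mathcal I$, $\kappa_{lj,t}=\kappa_t:=\partial w_{k,t}/\partial\log\nu$.*

### 4.3 GD is a small perturbation

We use the Bartlett decomposition (Muirhead, 1982, Section 3.2). After a right rotation depending only on $U_0$, we have $U_0=\varpi d^{-1/2}B$. Here $B$ is lower triangular with independent entries, $B_{jj}>0$, $B_{jj}^2\sim\chi^2_{r-j+1}$, and $B_{lj}\sim\mathcal N(0,1)$ for $l>j$. The rotation changes neither $W_t$ nor the law of the other rows. Set

$$E_{lj}=\big(B_{lj}/\sqrt{\bar\nu_l}-\delta_{lj}\big)\mathbf 1\{l\le n\},\qquad\Theta=\Lambda-\bar\Lambda.\tag{6}$$

Then $\Theta=0$ for the standard reference, and $\|\Theta\|_\circ=O(L/r)=o(1)$ for the flattened one. Put $\epsilon_d=L^{-1/2}+(\log r/r)^{1/2}$.

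**Proposition 10.** *For sufficiently small $\sigma$, the perturbation (6) satisfies $\|E\|_*=O_{\mathbb P}(\epsilon_d)$. With high probability, $\max_{t\le t^*}\|W_t-\Psi_t(E,\Theta)\|\le d^{-c}$.*

### 4.4 The local law

The linear term $D_t$ produces the GOE matrix and the linear diagonal in Theorem 5. Our bound $\epsilon_d^2$ on the remainder is not small compared with $r^{-1/2}$ once $r\gtrsim L^2$. However, the remainder has a small Lipschitz constant, so it is deterministic up to $o_{\mathbb P}(r^{-1/2})$. The symmetry of the flattened reference then makes its deterministic part a multiple of the identity, which does not affect the order of learning.

## 5 Concluding remarks

From a large initialization, GD can put on the order of $\log d$ signals on separate plateaus, and can keep on the order of $\log^2d$ signals in sequence. Our results have the following limits.

- The thresholds in Theorems 4 and 6 are sharp. Theorem 7 leaves a gap of a factor $\log\log d$.
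- The last $o(r)$ signals are not described. Their $\chi^2$ variables have fewer degrees of freedom, so we expect them to lose their order earlier.
- The results are asymptotic, concern the signal block $W_t$, and assume $r=d^{o(1)}$ with regularly spaced eigenvalues.

## References

- M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin (2017). Matrix regularizing effects of Gaussian perturbations. *Commun. Contemp. Math.* 19.
- A. S. Bandeira and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.
- G. Ben Arous, M. A. Erdogdu, N. M. Vural and D. Wu (2025). Learning quadratic neural networks in high dimensions: SGD dynamics and scaling laws. arXiv:2508.03688.
- H. Chen, X. Chen, M. Elmasri and Q. Sun (2024). Gradient descent in matrix factorization: Understanding large initialization. *UAI*. arXiv:2305.19206.
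- Y. Chen, Y. Chi, J. Fan and C. Ma (2019). Gradient descent with random initialization: Fast global convergence for nonconvex phase retrieval. *Math. Program.* 176.
- J. Jin, Z. Li, K. Lyu, S. S. Du and J. D. Lee (2023). Understanding incremental learning of gradient descent: A fine-grained analysis of matrix sensing. *ICML*.
- Z. Li, Y. Luo and K. Lyu (2021). Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. *ICLR*.
- S. Martin, F. Bach and G. Biroli (2026). Silent alignment in two-layer linear networks: A high-dimensional perspective. arXiv:2610.29864.
- H. Min and R. Vidal (2025). Understanding incremental learning with closed-form solution to gradient flow on overparameterized matrix factorization. arXiv:2508.20344.
- R. J. Muirhead (1982). *Aspects of Multivariate Statistical Theory*. Wiley.
- N. Rosenzweig and C. E. Porter (1960). "Repulsion of energy levels" in complex atomic spectra. *Phys. Rev.* 120.
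- D. H. Sattinger (1976). On the stability of waves of nonlinear parabolic systems. *Adv. Math.* 22.
- A. M. Saxe, J. L. McClelland and S. Ganguli (2014). Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*.

# Appendix

## A Preliminary

### A.1 Probabilistic tools

We use Gaussian concentration, Gaussian integration by parts, and the Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$. We also use the following bound of Bandeira and van Handel (2016). If an $r\times r$ matrix $M$ has independent $\mathcal N(0,s_{lj}^2)$ entries, then

$$\mathbb E\|M\|\le C\Big[\max_l\Big(\sum_js_{lj}^2\Big)^{1/2}+\max_j\Big(\sum_ls_{lj}^2\Big)^{1/2}+\sqrt{\log r}\,\max_{l,j}s_{lj}\Big].\tag{7}$$

### A.2 Proof of Lemma 3

For $a\in[0,1/3]$, the map $f_a(g)=g(1+a-g)^2$ is increasing and maps $[0,1/3]$ into itself. Its positive orbits converge to $a$.

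**(a)** We have $g_0\le\varpi^2\le1/3$ and $g_{t+1}\le f_\lambda(g_t)$. Hence $g_t\le1/3$ for every $\nu\in[0,r]$.

Use dots for derivatives with respect to $w_s$, with the $v_{i,s}$ held fixed. We claim that $\dot v_{i,t}\le0$ and $\dot g_t\ge0$ for $t\ge s$. This holds at $t=s$. If it holds at $t$, then $\dot v_{i,t+1}\le0$ by (2). Since $0<1+\lambda_i-g_t\le1+\lambda-g_t$, we also get

$$\dot g_{t+1}\ge(1+\lambda-g_t)(1+\lambda-3g_t)\dot g_t\ge0.$$

Thus $0\le\dot g_t\le\dot w_t$. Taking $s=0$ and integrating in $w_0$ proves (a). Substituting into (2) also gives

$$\prod_{s\le u<t}\Big(1-\frac{2w_u}{1+\lambda-g_u}\Big)\le\frac{\partial\log w_t}{\partial\log w_s}\le1.\tag{8}$$

Each factor on the left is at least $\lambda/(1+\lambda)$.

**(b)** If $\lambda_i<b-\delta$ and $\lambda_{i'}\ge b-\delta/2$, then $v_{i,t}/v_{i',t}\le(1-3\delta/8)^{2t}$. A positive fraction of the indices qualify as $i'$. As $\delta$ is arbitrary, the second claim follows.

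We always have $g_{t+1}^0\le f_b(g_t^0)$ and $g_t^0\ge(4/9)^t\varpi^2/2$. If $0<\delta<b$, Jensen's inequality and the second claim, which also holds for $\nu=0$, give $g_{t+1}^0\ge f_{b-\delta}(g_t^0)$ for large $t$. Comparison with the orbits of these maps proves the first claim.

**(c)** Put $\Delta=\ell(1)-b$, and choose $K_0$ with $g_t^0\le b+\Delta/4$ for $t\ge K_0$. Since $w_{K_0}=o(1)$, we have $g_{K_0}<\lambda$. For $g\le\lambda$,

$$\lambda-f_\lambda(g)=(\lambda-g)\big(1-2g-g(\lambda-g)\big)\ge(\lambda-g)/4.$$

Therefore

$$\lambda-g_{t+1}\ge(\lambda-g_t)/4>0\qquad(t\ge K_0),\tag{9}$$

and $w_t$ increases from time $K_0$ on.

Let $\tilde T\le T$ be the first time with $w_t>\Delta/4$. For $K_0\le t<\tilde T$, part (a) gives $\lambda-g_t\ge\Delta/2$, so $w_t$ grows geometrically. At every step, $v_t/w_t$ is multiplied by at most $(1-3\Delta/4)^2$. Hence $v_t\le Ce^{-c(t-\tilde T)}$ for $t\ge\tilde T$. For such $t$, the inequality $w_{t+1}-w_t\ge2w_t(\lambda-g_t)$ yields

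$$\lambda-w_{t+1}\le(1-\Delta/2)(\lambda-w_t)+v_t.$$

This proves $T-\tilde T\le C$ and both exponential bounds. The lower bounds near $T$ follow from (9) and the fact that one step changes $w_t$ by a bounded factor.

**(d)** Parts (a) and (c) give $\sum_{t<T}(g_t-g_t^0)\le C$. Since $\log w_T=O(1)$,

$$2\sum_{t<T}\log(1+\lambda-g_t^0)=L-\log\nu+O(1).$$

With (b), this gives the asymptotics of $T$. Subtracting the identities for $(\lambda,\nu)$ and $(\lambda',\nu')$ gives the comparison. Indeed, the summands lie in $[c,C]$ for $t\ge K_0$, and their $\lambda$-derivatives always do.

**(e)** By (c), $\sum_{u\le T+K}w_u\le C+K$. So the product in (8) is at least $c_K$ when $t\le T+K$. The claims follow from this and the identity

$$\partial_\lambda\log w_t=\sum_{s<t}\frac{2}{1+\lambda-g_s}\,\frac{\partial\log w_t}{\partial\log w_{s+1}}.\qquad\square$$

## B Stability of the front

### B.1 Norms

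Take $\sigma\le\Delta/4$ so small that Lemma 3(c) gives $\bar U_t\le C\min(I,z_t^4)$. We drop the index $t$ when it is clear. On $\mathcal H_j$, let $\omega$ act as the scalar $\omega_j$.

Let $P_t$ be diagonal on $\mathcal H$. It equals $\sqrt{w_{j,t}}/z_{j,t}$ on the signal coordinate of $\mathcal H_j$, and $\omega_{j,t}$ on its tail coordinates. For matrices $H$ of the shape of $\bar Z_t$, define

$$\|H\|_t=\|P^{-1}H\omega^{-1}\|,\qquad[H]_t=\max\big(\|P^{-1}H\omega\|,\ \|\omega^{-1}H\omega^{-1}\|\big).$$

The norms at times $t$ and $t+1$ are uniformly equivalent. We have $\omega\le I$, $P\le C\omega$, $z\omega\le I$ and $\omega\bar Z=\bar Z\omega$. It follows that $|\cdot|_t$ is submultiplicative and that

$$\begin{gathered}{}[H]_t\le C\|H\|_t,\qquad\|HM\|_t\le\|P^{-1}H\omega\|\,|M|_t,\\ |\bar Z^\top H|_t\le[H]_t,\qquad|H^\top H|_t\le[H]_t^2,\\ \|P^{-1}\bar Z_t\omega\|+\|P^{-1}\bar Z_{t+1}\omega\|\le C.\end{gathered}\tag{10}$$

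The linearization of (5) at $\bar Z_t$ is

$$\mathcal L_tH=(A-2\bar Z_t\bar Z_t^\top)H-H\bar G_t+(\bar Z_{t+1}-\bar Z_t)(H^\top\bar Z_t-\bar Z_t^\top H).\tag{11}$$

**Lemma 11.** *For $s\le t$, $\|\mathcal L_{t-1}\cdots\mathcal L_sH\|_t\le Ce^{-\sigma(t-s)/4}\|H\|_s$.*

We prove this lemma in Section B.3.

### B.2 Proof of Proposition 8

Put $H_t=Z_t-\bar Z_t$ and $\hat G_t=Z_t^\top Z_t-\bar G_t$. Expanding (5) gives $H_{t+1}=\mathcal L_tH_t+\Theta Z_t+\mathcal N_t$, where

$$\mathcal N_t=-\bar ZH^\top H-H\hat G-Z\mathcal E+(\tilde Z-\bar Z_{t+1})S+\tilde Z(e^S-I-S).$$

Suppose $[H]_t$, $\|\Theta\|$ and $|\mathcal E|_t$ are at most $1$. By (10), $|S|_t+|\hat G|_t\le C[H]_t$. Since $\tilde Z-\bar Z_{t+1}=AH-H\bar G+\Theta Z-Z(\hat G+\mathcal E)$, we also have

$$\|P^{-1}(\tilde Z-\bar Z_{t+1})\omega\|\le C([H]_t+\|\Theta\|+|\mathcal E|_t).$$

Applying (10) to each term gives

$$\|\mathcal N_t\|_t\le C\big([H_t]_t^2+\|\Theta\|+|\mathcal E_t|_t\big).\tag{12}$$

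Next we subtract the part of the initial perturbation that the front has not reached. Let $\Pi_t=\mathrm{diag}(\mathbf 1\{T_j>t\})$ and $E_0=E$, and set

$$I+E_{t+1}=\big(I+\Theta(I+\bar\Lambda-\bar G_t)^{-1}\big)(I+E_t),\qquad V_t=\bar U_tE_t\Pi_t.$$

Since $t^*=O(L)$, we have $\|E_t\|_*\le C\|\pi\|$. The identities

$$P^{-1}V\omega=(zE_tz^{-1})z\Pi\omega,\qquad\omega^{-1}V\omega^{-1}=(\omega^{-1}\bar Uz^{-2})(z^2E_tz^{-2})\Pi$$

give $[V_t]_t\le C\|E_t\|_*$.

The difference $R_t=H_t-V_t$ satisfies $R_0=0$ and $R_{t+1}=\mathcal L_tR_t+\Theta R_t+\mathcal N_t+F_t$, where

$$\begin{aligned}F_t={}&\bar U_t(\bar G_tE_t\Pi_t-E_t\Pi_t\bar G_t)+\Theta\bar U_t(I-\Pi_t)+\bar U_{t+1}E_{t+1}(\Pi_t-\Pi_{t+1})\\&-2\bar Z_t\bar Z_t^\top V_t+(\bar Z_{t+1}-\bar Z_t)(V_t^\top\bar Z_t-\bar Z_t^\top V_t).\end{aligned}$$

We bound these terms in $\|\cdot\|_t$.

- The diagonal matrix $J=(\bar G_t-g_t^0I)z^{-1}$ is bounded, by Lemma 3(a). After weighting, the first term equals $J(z^2E_tz^{-2})\Pi-(zE_tz^{-1})\Pi J$. Its norm is at most $C\|E_t\|_*$.
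- The second term has norm at most $\|\Theta z_t^2\|\le\|\Theta\|_\circ/L$.
- The third involves only columns with $T_j=t+1$, where $z_{j,t}=e^{-\sigma}$. Its norm is at most $C\|E_{t+1}\|_*$.
- The last two have norm at most $C[V_t]_t$, by (10).

As long as $\|R_s\|_s$ and $[H_s]_s$ are at most $1$ for $s<t$, Lemma 11 and (12) give

$$\|R_t\|_t\le C\sum_{s<t}e^{-\sigma(t-s)/4}\Big(\|E_s\|_*+\|E_{s+1}\|_*+\frac{\|\Theta\|_\circ}{L}+|\mathcal E_s|_s+[H_s]_s^2\Big).\tag{13}$$

Also $[H_s]_s\le C(\|E_s\|_*+\|R_s\|_s)$. Thus $\|R_t\|_t\le C'(\|\pi\|+\max_{s<t}\|R_s\|_s^2)$. If $c_1$ is small and $\|\pi\|\le2c_1$, induction gives $\|R_t\|_t\le2C'\|\pi\|$. Hence $[H_t]_t\le C\|\pi\|$, which implies (a).

The map $\Psi_t$ is entire, and $\Psi_t-\bar W_t$ is bounded in $|\cdot|_t$ on the complex ball of radius $2c_1$. Cauchy's estimates bound its first two derivatives on the ball of radius $c_1$. This proves (b).

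For (c), take $\pi=\theta(-\Gamma_t\Theta,\Theta,0)$ and let the scalar $\theta\downarrow0$ at fixed $d$. Then $E_s=\theta(\Gamma_s-\Gamma_t)\Theta+O(\theta^2)$, so

$$\|E_s\|_*\le C\theta(t-s)\|\Theta\|_\circ/L+O(\theta^2).$$

By (13), $[H_t]_t\le C\theta\|\Theta\|_\circ/L+O(\theta^2)$. Divide by $\theta$. $\square$

### B.3 Proof of Lemma 11

Fix a small $\delta>0$, and then a large integer $K$. Call $j$ *waiting* at time $u$ if $T_j\ge u+K$, and *learned* if $T_j\le u-K$.

Partition the indices by two labels: the value of $T_j$ clipped to $[s-K,t+K]$, and $\lfloor\bar\lambda_j/\delta\rfloor$. There are at most $C(t-s+1)$ classes. For classes $\mathcal A,\mathcal B$, the $(\mathcal A,\mathcal B)$ block of $H$ has rows in $\bigoplus_{j\in\mathcal A}\mathcal H_j$ and columns in $\mathcal B$.

By (11), the matrices supported on the blocks $(\mathcal A,\mathcal B)$ and $(\mathcal B,\mathcal A)$ form an invariant space. On this space, $\|\cdot\|_u$ is the larger of the two block norms.

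Call a step $u\in[s,t)$ *regular* if $u\ge K$ and each of the two classes is entirely waiting or entirely learned. At most $5K$ steps are not regular. By (10), each of those multiplies the norm by at most $C$.

Consider a regular step and $j\in\mathcal A\cup\mathcal B$. Write $v_j=\sum_iv_{j,i,u}$. By Lemma 3(a)–(c), we can choose $K$ so that

$$|\bar\lambda_j-g_j|z_j\omega_j,\qquad\Big(\sum_i(\lambda_i-g_j)^2v_{j,i,u}\Big)^{1/2},\qquad z_j\omega_j\sqrt{v_j},\qquad\frac{w_j\sqrt{v_j}}{z_j\omega_j}$$

are all at most $\delta$. For waiting $j$, this uses $z_j\le e^{-\sigma K}$, $w_j\le Cz_j^8$ and part (b). For learned $j$, it uses $z_j\omega_j=1$ and part (c).

The first two quantities bound the $j$-th column of $P^{-1}(\bar Z_{u+1}-\bar Z_u)\omega$. The last two bound the signal–tail blocks of $P^{-1}\bar Z\bar Z^\top P$ on $\mathcal H_j$. At a cost $O(\delta)$, we may therefore discard those blocks and the last term of (11).

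At the same cost, we may replace $\bar G_u$ on $\mathcal B$ by a scalar $a$. Here $a=b$ if $\mathcal B$ is waiting, and $a\in[b+\Delta,1/3]$ if it is learned.

What remains on the $(\mathcal A,\mathcal B)$ block is a block-diagonal left multiplication.

- On the tail of $\mathcal H_j$, it is symmetric with spectrum in $[1-a-2v_j,\,1+b-a]\subset[0,\,1-(a-b)]$. The change in the row weight contributes at most $e^\sigma$.
- On the signal coordinate, including the change in the row weight, it is
$$e^\sigma\,\frac{1+\bar\lambda_j-a-2w_j}{1+\bar\lambda_j-g_j}.$$
Up to $O(\delta)$, the fraction is $1-(a-b)/(1+\bar\lambda_j-b)$ for waiting $j$, and $1-\bar\lambda_j-a$ for learned $j$.

In all cases the weighted left factor has norm at most $e^\sigma(1-\tfrac34(a-b))+O(\delta)$. The change in the column weight contributes $e^{-2\sigma}$ if $\mathcal B$ is waiting, and $e^\sigma$ if it is learned. Since $\sigma\le\Delta/4$, the product is at most $e^{-\sigma}+O(\delta)$. The implied constant does not depend on $K$, so this is at most $e^{-\sigma/2}$ for small $\delta$. The other block is treated in the same way.

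Summing over pairs of classes bounds the propagator by $C(t-s+1)^2e^{-\sigma(t-s)/2}$, which proves the lemma. $\square$

## C From the reference to GD

Given matrices $G_0,G_1,\dots$, write

$$Q_t(\lambda)=((1+\lambda)I-G_0)\cdots((1+\lambda)I-G_{t-1}).$$

### C.1 Proof of Lemma 9

When $E$ is real and $\mathcal E=0$, the factors $e^{S_t}$ only rotate $Z_t$ on the right, so we may omit them. The signal rows $U'_t$ then obey

$$U'_{t+1}=(I+\bar\Lambda)U'_t-U'_tG_t,\qquad G_t=U_t'^\top U'_t+\frac{\varpi^2}{d}\sum_{i>r}Q_t(\lambda_i)^\top Q_t(\lambda_i).$$

Let $O_1,O_2$ be orthogonal, with $O_1$ commuting with $\bar\Lambda$. Replacing $U'_0$ by $O_1U'_0O_2$ replaces $U'_t$ by $O_1U'_tO_2$. This proves (a).

For diagonal $E$, the columns follow (2) separately. Hence $D_t(e_je_j^\top)=2(\partial w_{j,t}/\partial\log\nu)\,e_je_j^\top$.

For $E$ proportional to $e_le_j^\top$ with $l>j$, only columns $j$ and $l$ change, and they stay in $\mathcal H_j\oplus\mathcal H_l$. Flipping the sign of coordinate $l$ shows that the diagonal of $D_t(E)$ vanishes. So $D_t$ has the stated form. The bound on $\kappa_{lj,t}$ follows from Proposition 8(b), since $\|e_le_j^\top\|_*\le C$ by (3).

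For the flattened reference and $E$ supported on $\mathcal I\times\mathcal I$, part (a) makes $D_t(E)$ an $O(m)$-equivariant linear function of $E+E^\top$. It multiplies diagonal matrices by $\kappa_t$, and hence multiplies all symmetric matrices by $\kappa_t$. $\square$

### C.2 Proof of Proposition 10

Let $p\in\{1,2\}$. By (3), the entries of $z^pEz^{-p}$ with $l>j$ are independent centered Gaussians of variance at most $Cr^{-1}e^{-c(l-j)L/r}$. The row and column sums of these variances are at most $C(1/r+1/L)$. Gaussian concentration gives $\max_j|E_{jj}|=O_{\mathbb P}(\sqrt{\log r/r})$. Now (7) gives $\|E\|_*=O_{\mathbb P}(\epsilon_d)$.

Let $G_t=X_t^\top X_t$, and let $y_i$ be row $i$ of $X_0$. Row $i$ of $X_t$ is $y_iQ_t(\lambda_i)$. Define

$$Y_0=\bar Z_0+\bar U_0E,\qquad Y_{t+1}=(A+\Theta)Y_t-Y_tG_t.$$

The first $n$ signal rows of $Y_t$ and $X_t$ agree. Therefore $\Xi_t:=G_t-Y_t^\top Y_t$ is the sum of two terms. The first is the difference of the Gram matrices of their signal rows $n+1,\dots,r$. The second is

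$$\sum_{i>r}Q_t(\lambda_i)^\top\Big(y_i^\top y_i-\frac{\varpi^2}{d}I\Big)Q_t(\lambda_i).\tag{14}$$

Set $O_0=I$, $Z_t=Y_tO_t$ and $O_{t+1}=O_te^{S_t}$. Then $O_t$ is orthogonal, and $Z_t$ solves (5) with $\mathcal E_t=O_t^\top\Xi_tO_t$.

With high probability, $\|E\|_*\le\sqrt{\epsilon_d}$, $\|U_0\|_F^2\le d^{-1+o(1)}$, and

$$\max_{p\le d}\Big\|\sum_{r<i\le p}\Big(y_i^\top y_i-\frac{\varpi^2}{d}I\Big)\Big\|_F\le d^{-1/2+o(1)}.\tag{15}$$

The last bound follows from Doob's inequality, since the full sum has second moment $O(r^2/d)$. We work on this event.

Choose $c_0\in(0,1/5)$ with $3c_0<1-\rho(1-\varepsilon/4)/\rho(1-\varepsilon/2)$. Since $\max_jT_j=O(L)$, we can take $\sigma$ so small that $\|\omega_t^{-1}\|^2\le d^{c_0/2}$ for $t\le t^*$. We prove by induction that $\|\Xi_t\|\le d^{-c_0}$ for $t\le t^*$.

Suppose this holds before time $t$. Then $|\mathcal E_s|_s\le d^{-c_0/2}$ for $s<t$. Apply Proposition 8(a) with the later $\mathcal E_s$ set to zero. It gives $(g_s^0-o(1))I\preceq G_s\preceq I/2$ for $s<t$, where the $o(1)$ does not depend on $s$ or $t$. By Lemma 3(b) and $t=O(L)$,

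$$\|Q_t(\lambda)\|+\|\partial_\lambda Q_t(\lambda)\|\le d^{o(1)}(1+\lambda-b)^t\qquad(0\le\lambda\le1/3).$$

Thus the signal rows $n+1,\dots,r$ of both $X_t$ and $Y_t$ have total squared norm at most

$$d^{-1+o(1)}e^{2t^*\rho(x_n)}\le d^{-2c_0}.$$

The tail eigenvalues are sorted and lie in $[0,b]$. Summation by parts and (15) therefore bound (14) by $d^{-1/2+o(1)}$. This closes the induction.

It follows that $\|W_t-\Psi_t(E,\Theta,\mathcal E)\|\le Cd^{-c_0}$. By Proposition 8(b), deleting $\mathcal E$ costs at most $Cd^{-c_0/2}$. $\square$

## D Proofs of the main theorems

In this section, $E$ and $\Theta$ are given by (6). The error $d^{-c}$ in Proposition 10 is smaller than every power of $1/r$, and we absorb it without comment.

### D.1 Proof of Theorem 4

Use the standard reference. The nuclear norm of a matrix $M$ is at most $\|\omega_t\|_F^2|M|_t$. By (4) and Propositions 8 and 10, uniformly in $t\le t^*$,

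$$\|W_t-\bar W_t\|=o_{\mathbb P}(1),\qquad\|W_t-\bar W_t\|_{\rm nuc}=o_{\mathbb P}(1+r/L).\tag{16}$$

By Lemma 3(c), $w_{j,t}\le\lambda_j/2-c$ for $t\le T_j-2$, and $w_{j,T_j+1}\ge\lambda_j/2+c$. Hence, with high probability, $|\tau_j-T_j|\le2$ for all $j\le k_*+m$. Lemma 3(d) gives the asymptotics of $T_j$.

If $r=o(L)$, then (3) gives $T_{j+1}-T_j\asymp L/r\to\infty$. Summing the exponential bounds of Lemma 3(c) and using (16) proves part 1.

Now let $\liminf r/L>0$. By (16),

$$\mathrm{err}_t=\sum_j(\lambda_j-w_{j,t})^2+o_{\mathbb P}(r/L).$$

For $t\in[T_1-2,T_{k_*}+2]$, the one-step decrease of the $j$-th summand lies in $[0,Ce^{-c|t-T_j|}]$. So (4) gives the upper bound.

By (3), some $j\le k_*$ has $|T_j-t|\le C$, and so do the next $\lfloor r/L\rfloor$ indices, after enlarging $C$. Each of them contributes a decrease of at least $c$ and has $w_{j,t}\in[c,\lambda_j-c]$. This proves both lower bounds. $\square$

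### D.2 Proof of Theorem 5

Use the flattened reference, and let $E^{\mathcal I}$ be the part of $E$ supported on $\mathcal I\times\mathcal I$. Each $2(B_{jj}-\sqrt{\nu_k})$ with $j\in\mathcal I$ converges in law to $\mathcal N(0,2)$. Applying the quantile transform to these entries gives a GOE matrix $\mathcal G$, a function of $E^{\mathcal I}$, with

$$\sqrt{\nu_k}\,(E+E^\top)_{\mathcal I\mathcal I}=\mathcal G+o_{\mathbb P}(1).\tag{17}$$

Lemma 3 gives $\kappa_t\asymp1$ and $(\Gamma_t)_{kk}=(1+o(1))T_k/(1+\lambda_k-b)$. Also $\Theta_{k+i,k+i}=(1+o(1))\,i\ell'(x_k)/r$. Therefore

$$2\sqrt{\nu_k}\,(\Gamma_t\Theta)_{k+i,k+i}=-(1+o(1))\,i\gamma(x_k).$$

Note that $\gamma(x_k)\asymp L/\sqrt r$. By Proposition 8(c) and Lemma 9(b), the matrix $\sqrt{\nu_k}\,\kappa_t^{-1}D_t(E,\Theta)_{\mathcal I\mathcal I}$ equals the right side of the claimed expansion. By Proposition 8(b), $\mathcal R_t(E,\Theta)=\mathcal R_t(E)+o_{\mathbb P}(L/r)$. It remains to show that $\mathcal R_t(E)_{\mathcal I\mathcal I}$ is a deterministic multiple of $I_m$, up to $o_{\mathbb P}(r^{-1/2})$.

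On lower triangular matrices, $\|\cdot\|_*\le C\|\cdot\|_F$ by (3). So each entry of $\mathcal R_t$ is $C\sqrt{\epsilon_d}$-Lipschitz in Frobenius norm on the real lower triangular matrices with $\|E\|_*\le\sqrt{\epsilon_d}$. Extend it to all real matrices with the same Lipschitz constant. The extension agrees with it at $E$ with high probability.

In law, $E$ is a $Cr^{-1/2}$-Lipschitz function of a standard Gaussian vector. The Poincaré inequality now gives a deterministic symmetric matrix $M$ such that

$$\mathcal R_t(E)_{\mathcal I\mathcal I}=M+o_{\mathbb P}(r^{-1/2}).$$

Hence $\sqrt{\nu_k}\,\kappa_t^{-1}(\Psi_t(E)_{\mathcal I\mathcal I}-w_{k,t}I_m-M)$ converges in law to the GOE.

The matrix $\Psi_0(E)$ is the direct sum of a scaled $n\times n$ Wishart matrix and a deterministic matrix. By Lemma 9(a),

$$O\Psi_t(E)O^\top\overset{\rm law}{=}\Psi_t(E)\quad\text{for every }O\in O(m)\text{ acting on }\mathcal I.\tag{18}$$

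The GOE is orthogonally invariant, so the same convergence holds with $OMO^\top$ in place of $M$. Thus $\sqrt r\,(OMO^\top-M)\to0$ for each fixed $O$. Taking sign changes and transpositions gives $M=M_{kk}I_m+o(r^{-1/2})$. Set $\mu_t=w_{k,t}+M_{kk}$. $\square$

### D.3 Proof of Theorem 6

For the standard reference, $|t-T_k|\le K$ and $j\ne k$, we have

$$\operatorname{sign}(k-j)\,(w_{j,t}-w_{k,t})\ge c_K\min(1,|j-k|L/r).\tag{19}$$

To see this, move $\lambda$ from $\lambda_k$ toward $\lambda_j$ by $\min(1/L,|\lambda_j-\lambda_k|)$, keeping $\nu=\nu_k$. By Lemma 3(d), $T$ changes by $O(1)$. Parts (c) and (e) then give $\partial_\lambda w_t\ge c_KL$ along the way. Monotonicity in $\lambda$ and $\nu$ completes the bound.

Let $\varphi_j$ be the interpolation of $(W_t)_{jj}-\lambda_j/2$. With high probability, all $\varphi_j(0)$ are negative. Then $\varphi_j(\tau_l)>\varphi_l(\tau_l)$ implies $\tau_j<\tau_l$. By passing to subsequences, it suffices to treat two cases.

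*Case 1: $r/L$ is bounded.* Then $\gamma(x_k)\to\infty$, and we must show that the order is the natural one. By (16) and (19), with high probability $\varphi_k>\varphi_{k+1}$ on any fixed window around $T_k$. If $\tau_{k+1}\le\tau_k$, then Theorem 4 and (3) put $\tau_{k+1}$ in such a window, which is a contradiction. The same argument applies to each of the $m-1$ adjacent pairs.

*Case 2: $r/L\to\infty$.* With high probability, all $\tau_j$ with $j\in\mathcal I$ lie in a fixed window around $T_k$. Put $\alpha_i=\mathcal G_{k+i,k+i}-i\gamma(x_k)$. At every integer time in the window, Theorem 5 gives

$$\varphi_{k+i}(t)-\varphi_{k+i'}(t)=\frac{\kappa_t}{\sqrt{\nu_k}}\Big(\alpha_i-\alpha_{i'}+o_{\mathbb P}(1+\gamma(x_k))\Big).$$

Here we used $\lambda_{k+i}-\lambda_{k+i'}=O(1/r)$. For $i\ne i'$, the ratio $(1+\gamma(x_k))/|\alpha_i-\alpha_{i'}|$ is bounded in probability. So with high probability the difference has the sign of $\alpha_i-\alpha_{i'}$ throughout the window. The $\tau_{k+i}$ are then ordered as the $-\alpha_i$, which have the stated law.

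Taking $m=2$ gives the reversal probability. It holds uniformly in $k\le k_*$, since the sequence $k(d)$ was arbitrary. The functions $\Phi(-\gamma(x)/2)$ are equicontinuous on $[0,1-\varepsilon]$, so their Riemann sums approximate their integrals. The remaining indices contribute at most $\varepsilon+o(1)$. Let $\varepsilon\to0$. $\square$

### D.4 Proof of Theorem 7

By Theorem 4, it suffices to treat each deterministic $t$ with $|t-T_k|\le2$.

**Part 1.** Use the standard reference. Put

$$h=\min(1,L/r),\qquad a_j=\min\big(1,(1+|j-k|)h\big),\qquad M=\mathrm{diag}(a_j^{-1/2}).$$

Then $\max_ja_j^{-1}=h^{-1}$, and $\sum_j\omega_j^2/a_j\le Ch^{-1}\log r$ by (4). Apply Lemma 9(b) and (7) to the strictly lower triangular part of $MD_t(E)M$. Bound its diagonal as in Section C.2, and use $\|\mathcal R_t(E)\|=O_{\mathbb P}(\epsilon_d^2)$. This gives

$$\|M(W_t-\bar W_t)M\|=O_{\mathbb P}\Big(h^{-1}\sqrt{\log r/r}+h^{-1}\epsilon_d^2\Big)=o_{\mathbb P}(1).$$

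By (19), there is $c>0$ such that on the circle $|\zeta-w_{k,t}|=ch$, the matrix $M(\bar W_t-\zeta)M$ has a uniformly bounded inverse. The circle encloses only $w_{k,t}$, which is the $k$-th largest eigenvalue of $\bar W_t$.

With high probability, a Neumann series shows that no matrix on the segment from $\bar W_t$ to $W_t$ has an eigenvalue on the circle. So the circle encloses exactly the $k$-th eigenvalue of $W_t$. The same series gives, uniformly on the circle,

$$\big((W_t-\zeta)^{-1}\big)_{kk}=(w_{k,t}-\zeta)^{-1}+o_{\mathbb P}(1/h).$$

Integrating around the circle yields $\langle\psi_k,e_k\rangle^2=1+o_{\mathbb P}(1)$.

**Part 2.** For a real symmetric matrix $M$ and a real unit vector $u$, define

$$q(M,u)=\sup_{y\in\mathbb R}\operatorname{Im}\,u^\top(M-y-\mathrm i)^{-1}u.$$

This number lies in $[0,1]$ and is $1$-Lipschitz in $M$. It is at least the squared overlap of $u$ with any unit eigenvector of $M$.

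Use the flattened reference, and put $\varsigma=\kappa_t/\sqrt{\nu_k}\asymp r^{-1/2}$. Since $r\gg L^2$, Propositions 8 and 10 give $\|W_t-\Psi_t(E)\|=o_{\mathbb P}(\varsigma)$. Proposition 8(b), Lemma 9(b) and (17) give, in operator norm,

$$\Psi_t(E)=\Psi_t(E-E^{\mathcal I})+\varsigma\,\mathcal G+o_{\mathbb P}(\varsigma).$$

The first term on the right is independent of $\mathcal G$. Let $u$ be uniform on the unit sphere of $\mathbb R^{\mathcal I}$, independent of everything else. By (18) and Lemma 12 below,

$$\mathbb E\,q(W_t/\varsigma,e_k)=\mathbb E\,q\big(\Psi_t(E-E^{\mathcal I})/\varsigma+\mathcal G,\,u\big)+o(1)\le Cm^{-1/12}+o(1),$$

where $C$ is absolute. Let $d\to\infty$ and then $m\to\infty$. $\square$

### D.5 Technical lemma

**Lemma 12.** *Let $M$ be a deterministic real symmetric matrix. Let $\mathcal G$ be a GOE matrix on a set $\mathcal I$ of $m$ coordinates, extended by zero. Let $u$ be independent and uniform on the unit sphere of $\mathbb R^{\mathcal I}$. Then $\mathbb E\,q(M+\mathcal G,u)^3\le Cm^{-1/4}$ for an absolute constant $C$.*

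*Proof.* Let $R=R(y)$ be the $\mathcal I\times\mathcal I$ block of $(M+\mathcal G-y-\mathrm i)^{-1}$, and put $\theta=\operatorname{tr}R$. The spectral theorem gives

$$\|R\|\le1,\qquad\|R\|_F^2\le\operatorname{Im}\theta\le m,\qquad\int\operatorname{Im}\theta\,dy=\pi m.$$

The gradient of $\theta$ in $\mathcal G$ is $-R^2$. By the Poincaré inequality,

$$\mathbb E|\theta-\mathbb E\theta|^2\le2\,\mathbb E\|R^2\|_F^2\le2\,\mathbb E\operatorname{Im}\theta.$$

Gaussian integration by parts gives $\mathbb E\operatorname{tr}(\mathcal GR)=-\mathbb E[\theta^2+\operatorname{tr}R^2]$. The left side is $O(m^{3/2})$ by the Cauchy–Schwarz inequality. With the variance bound, this gives $|\mathbb E\theta|\le Cm^{3/4}$. Hence

$$\mathbb E(\operatorname{Im}\theta)^2\le Cm^{3/4}\,\mathbb E\operatorname{Im}\theta.$$

The function $\phi(y)=u^\top(\operatorname{Im}R)u$ is nonnegative and $1$-Lipschitz, so $(\sup\phi)^3\le\frac32\int\phi^2$. Since $\operatorname{Im}R\succeq0$, the fourth moments of the uniform measure on the sphere give $\mathbb E_u\phi^2\le3(\operatorname{Im}\theta)^2/m^2$. Therefore

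$$\mathbb E\,q(M+\mathcal G,u)^3\le Cm^{-2}\,m^{3/4}\int\mathbb E\operatorname{Im}\theta\,dy\le Cm^{-1/4}.\qquad\square$$
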